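\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\title{Isoperimetric profile of radial Lipschitz images\\
of the Gaussian measure: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Takatsu's isoperimetric inequality for
radial probability measures which are generalized Poincar\'e limits along a
Lipschitz map. Neither the spherical nor the Gaussian isoperimetric inequality is
assumed. The main step is a maximum principle for the heat equation, in which the
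only gradient estimate is the triangle inequality for integrals. The proof also
removes Takatsu's hypothesis on an auxiliary one-dimensional measure and her extra
condition at volume $1/2$.

\medskip\noindent
{\bf Keywords:} isoperimetric profile, Poincar\'e limit, maximum principle.
\end{abstract}

\section{Introduction}
Let $\mu$ be a Borel probability measure on $\R^n$. For a Borel set
$A\subset\R^n$, put $A^\varepsilon:=\{x \mid \dist(x,A)<\varepsilon\}$. The
\emph{boundary measure} of $A$ and the \emph{isoperimetric profile} of $\mu$ are
\[
\mu^+[A]:=\varliminf_{\varepsilon\downarrow0}
\frac{\mu[A^\varepsilon\setminus A]}{\varepsilon},
\qquad
I[\mu](a):=\inf\{\mu^+[A]\mid \mu[A]=a\}\quad(0\le a\le1).
\]
We write $\gamma_n$ for the standard Gaussian measure, $G$ for the distribution
function of $\gamma_1$, and
\[
U:=G'\circ G^{-1}\ \text{ on }(0,1),\qquad U(0)=U(1):=0 .
\]
Half-lines show that $I[\gamma_1]\le U$. The Gaussian isoperimetric inequality of
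Borell~\cite{Bo} and Sudakov--Tsirel'son~\cite{ST} says that in fact
$I[\gamma_n]=U$ for every $n$.

Takatsu~\cite{Ta} obtained a lower bound of the same type for certain
\emph{radial probability measures} $\mu_n^f$, that is, probability measures on
$\R^n$ with density proportional to $f(|x|)$. Her setting is the following. Given
a function $\rho$ on $(0,\infty)$, define $s_n^\rho\colon\R^n\to\R^n$ by
$s_n^\rho(x):=\rho(|x|)x$ and $s_n^\rho(0):=0$, and consider two conditions.
\begin{itemize}
\item[(C)] $\rho$ is positive and of class $C^1$, and $s_1^\rho$ increases strictly.
\item[(C$_n$)] $s_n^\rho$ has a finite Lipschitz constant.
\end{itemize}
Under (C), let $\sigma$ be the inverse of $s_1^\rho$, with derivative
$\sigma'=1/((s_1^\rho)'\circ\sigma)\in(0,\infty]$. Let $\nu_n^\rho$ be the measure
whose density is
\[
f_n^\rho(x):=(2\pi)^{-n/2}e^{-\sigma(|x|)^2/2}
\left\{\frac{\sigma(|x|)}{|x|}\right\}^{n-1}\sigma'(|x|)
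\]
on $s_n^\rho(\R^n\setminus\{0\})$ and zero elsewhere. Finally, let $v_N$ be the
uniform probability measure on the sphere $S_N\subset\R^N$ of radius $N^{1/2}$,
and let $P_{n,N}\colon S_N\to\R^n$ retain the first $n$ coordinates.

\begin{theorem}\label{poin}
Assume {\rm(C)} and that $(s_1^\rho)'>0$ almost everywhere. Then $\nu_n^\rho$ is a
probability measure. For large $N$, the measures
$(s_n^\rho\circ P_{n,N})_\sharp v_N$ have densities which converge to $f_n^\rho$,
both pointwise on $\R^n\setminus\{0\}$ and in $L^1$, as $N\to\infty$. In
particular these measures converge weakly to $\nu_n^\rho$.
\end{theorem}

This is \cite[Theorem~1.1]{Ta}. There $\sigma$ is tacitly taken to be
differentiable, which implies our assumption on $(s_1^\rho)'$. That assumption is
also necessary (Remark~\ref{cantor}). When $\mu_n^f=\nu_n^\rho$, one calls
$\mu_n^f$ a \emph{generalized Poincar\'e limit}. The main theorem concerns such
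measures.

\begin{theorem}\label{isop}
Suppose that $\mu_n^f=\nu_n^\rho$, where $\rho$ satisfies {\rm(C)} and
{\rm(C$_n$)}, and let $L_n$ be the smallest Lipschitz constant of $s_n^\rho$. Then
\[
I[\mu_n^f](a)\ge\frac1{L_n}I[\gamma_1](a)\qquad\text{for all }a\in[0,1].
\]
\end{theorem}

This contains \cite[Theorem~1.2]{Ta}, which assumes in addition that $\mu_1^f$ is
a generalized Poincar\'e limit satisfying (C$_1$) and, for $a=1/2$, that
$\varlimsup_{r\downarrow0}f(r)\in(0,\infty)$.

The proof in \cite{Ta} quotes L\'evy's isoperimetric inequality on $S_N$ and lets
$N\to\infty$. A quicker route is to note that
$\nu_n^\rho=(s_n^\rho)_\sharp\gamma_n$ and to use the well-known fact that
Lipschitz maps transfer the Gaussian isoperimetric inequality (see for instance
\cite{FMS}, and \cite{MS} for radial maps). But the Gaussian inequality is the
case $\rho\equiv1$ of Theorem~\ref{isop} and carries all of its difficulty. The
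purpose of this note is to simplify that part too.

Several short proofs of the Gaussian inequality are known. Bobkov~\cite{B97}
combines a two-point inequality, tensorization and the central limit theorem.
Barthe--Ivanisvili~\cite{BI} solve a Hamilton--Jacobi--Bellman equation and
tensorize. The simplest proofs known to us, and the closest to ours, are the
semigroup proofs stemming from Bakry--Ledoux~\cite{BL}; see also \cite{Le,IV}.
They need either a computation with the Hessian of the evolving function, or a
sharp bound for its gradient in terms of $U$, proved beforehand.

We prove a functional inequality of Bobkov~\cite{B96} with neither of these. We
look at a point where the inequality would fail by the largest amount, and observe
that \emph{at this point the failure itself supplies the sharp gradient bound}.
This observation is the only part of the note that we believe to be new. The use
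of a semigroup together with $UU''=-1$ comes from \cite{BL}. The maximum principle
was applied to Gaussian inequalities by Borell~\cite{Bo03}, and later in
\cite{BH,IV}. Remark~\ref{compare} gives a closer comparison. Beyond calculus and
basic measure theory, we use only Rademacher's theorem that a Lipschitz function
on $\R^n$ is differentiable almost everywhere.

Section~2 identifies $\nu_n^\rho$ as an image of $\gamma_n$ and proves
Theorem~\ref{poin}. Section~3 proves Theorem~\ref{isop}, using from Section~2 only
the identity~\eqref{image}. Section~4 computes $L_n$ and gives an example outside
the scope of \cite[Theorem~1.2]{Ta}.

\section{Radial images and the Poincar\'e limit}
Throughout this section $\rho$ satisfies (C). We abbreviate $T:=s_n^\rho$ and
$s(r):=\rho(r)r$ for $r>0$, and consider the open set
$\Omega:=\{y\in\R^n\setminus\{0\}\mid s'(|y|)>0\}$.

\begin{lemma}\label{change}
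Let $p\colon\R^n\to[0,\infty)$ be Borel. The image of $\mathbf 1_\Omega\,p\,dy$
under $T$ has the density $p^\rho$ given by
\[
p^\rho(x):=p(T^{-1}(x))\left\{\frac{\sigma(|x|)}{|x|}\right\}^{n-1}\sigma'(|x|)
\]
on $T(\R^n\setminus\{0\})$, where $0\cdot\infty:=0$, and by zero elsewhere.
\end{lemma}

\begin{proof}
The map $T$ is injective. Its differential at $y\neq0$ multiplies $y$ by $s'(|y|)$
and vectors orthogonal to $y$ by $s(|y|)/|y|$. So $T$ is a $C^1$ diffeomorphism of
$\Omega$ onto $T(\Omega)$, and the change of variables formula gives the density
$p^\rho\mathbf 1_{T(\Omega)}$. The other points of $T(\R^n\setminus\{0\})$ form a
null set, because their norms lie in $s(\{s'=0\})$, which has length
$\int_{\{s'=0\}}s'\,dr=0$.
\end{proof}

If $p$ is the density of $\gamma_n$, then $p^\rho=f_n^\rho$. Hence
$\nu_n^\rho=T_\sharp(\gamma_n|_\Omega)$, which has total mass $\gamma_n[\Omega]$.
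It follows that $\nu_n^\rho$ is a probability measure if and only if $s'>0$ almost
everywhere, and that in this case
\begin{equation}\label{image}
\nu_n^\rho=(s_n^\rho)_\sharp\gamma_n .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{poin}]
The first assertion has just been shown. The rest reduces to the classical
computation for $\rho\equiv1$, which we recall. Let $N\ge2n+4$ and
$R(y):=(N-|y|^2)^{1/2}$ for $y\in\R^n$ with $|y|^2<N$. Up to a null set, $S_N$ is
parametrized by $(y,R(y)\omega)$, where $\omega$ runs over the unit sphere of
$\R^{N-n}$. The metric is $|dy|^2+dR^2+R^2|d\omega|^2$, so the volume element is
\[
(1+|\nabla R|^2)^{1/2}R^{N-n-1}\,dy\,d\omega=N^{1/2}R^{N-n-2}\,dy\,d\omega .
\]
Thus $(P_{n,N})_\sharp v_N$ has the density $p_N:=q_N/\int q_N\,dy$, where
\[
q_N(y):=\left[1-\frac{|y|^2}{N}\right]_+^{(N-n-2)/2}\le e^{-|y|^2/4},
\qquad \lim_{N\to\infty}q_N(y)=e^{-|y|^2/2},
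\]
and $[\,\cdot\,]_+$ is the positive part. By dominated convergence, $p_N$ tends to
the density $p$ of $\gamma_n$ pointwise and in $L^1$. As $\Omega$ has full
measure, Lemma~\ref{change} shows that $p_N^\rho$ is a density of
$(T\circ P_{n,N})_\sharp v_N$. The formula for $p_N^\rho$ gives
$p_N^\rho\to p^\rho=f_n^\rho$ pointwise. The lemma applied to $|p_N-p|$ gives
$\|p_N^\rho-f_n^\rho\|_{L^1}=\|p_N-p\|_{L^1}\to0$.
\end{proof}

\begin{remark}\label{cantor}
Condition (C) alone does not make $\nu_n^\rho$ a probability measure. Take
$s(r)=\int_0^r\dist(\tau,K)\,d\tau$, where $K\subset[1,2]$ is compact, nowhere
dense and of positive length. Then (C) holds and $\gamma_n[\Omega]<1$. This cannot
happen in Theorem~\ref{isop}, where $\nu_n^\rho=\mu_n^f$ has mass one by
hypothesis.
\end{remark}

\section{Isoperimetric profile by the maximum principle}
The function $U$ is continuous on $[0,1]$. On $(0,1)$ it is smooth and satisfies
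$0<U\le1$. From $G''(r)=-rG'(r)$ we get $U'=-G^{-1}$, and hence
\begin{equation}\label{ode}
U''=-1/U .
\end{equation}
For a bounded Borel function $\phi$ on $\R^n$ and $t\ge0$, put
\[
H_t\phi(x):=\int_{\R^n}\phi(x+\sqrt t\,y)\,d\gamma_n(y).
\]
For $t>0$ this is the convolution of $\phi$ with $(2\pi t)^{-n/2}e^{-|x|^2/(2t)}$,
so it is smooth in $(x,t)$ and is annihilated by $2\partial_t-\Delta$. If $\phi$
is continuous, then $H_t\phi(x)$ is jointly continuous up to $t=0$. The gradient
of a Lipschitz function is taken to be $0$ on the null set where it does not
exist.

\begin{proposition}[Bobkov's inequality \cite{B96}]\label{bob}
Every Lipschitz function $h\colon\R^n\to[0,1]$ satisfies
\[
U\left(\int h\,d\gamma_n\right)\le\int U(h)\,d\gamma_n+\int|\nabla h|\,d\gamma_n .
\]
\end{proposition}

\begin{proof}
We may assume that $h$ is not constant. Fix $\delta>0$ and set
\[
u:=H_th,\qquad v:=H_t|\nabla h|,\qquad w:=H_t(U\circ h)+\delta(|x|^2+nt).
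\]
For $t>0$, all three functions are annihilated by $2\partial_t-\Delta$, and
\[
0<u<1,\qquad v>0,\qquad w\ge0,\qquad |\nabla u|=|H_t\nabla h|\le v .
\]
It suffices to show that
\[
D:=U(u)-\sqrt t\,v-w\le0\qquad\text{on }\R^n\times[0,1],
\]
for then we take $(x,t)=(0,1)$ and let $\delta\downarrow0$.

Since $v$ is bounded, $D$ is continuous on $\R^n\times[0,1]$. Moreover
$D(x,0)\le0$ and $D(x,t)\le1-\delta|x|^2$. So if $D$ is positive somewhere, it
attains a positive maximum at a point with $0<t\le1$. At that point
$\partial_tD\ge0$ and $\Delta D\le0$, while $D>0$ gives $U(u)>\sqrt t\,v$. Using
\eqref{ode}, we find there
\[
0\le(2\partial_t-\Delta)D
=\frac{|\nabla u|^2}{U(u)}-\frac{v}{\sqrt t}
<\frac{v^2}{\sqrt t\,v}-\frac{v}{\sqrt t}=0,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{isop}]
Write $\mu:=\mu_n^f$, $T:=s_n^\rho$ and $L:=L_n>0$. Since $\nu_n^\rho=\mu$ is a
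probability measure, \eqref{image} gives $\mu=T_\sharp\gamma_n$. As
$I[\gamma_1]\le U$, it is enough to prove $U(a)\le L\,\mu^+[A]$ for every Borel
set $A$ with $\mu[A]=a$. We may assume that $a>0$ and $\mu^+[A]<\infty$. Then the
monotone function $m(\varepsilon):=\mu[A^\varepsilon\setminus A]$ tends to $0$ as
$\varepsilon\downarrow0$.

The function
\[
h_\varepsilon(y):=\left[1-\frac{\dist(T(y),A)}{\varepsilon}\right]_+
\]
is $(L/\varepsilon)$-Lipschitz. It equals $1$ on $T^{-1}(A)$ and $0$ outside
$T^{-1}(A^\varepsilon)$, so
$a\le\int h_\varepsilon\,d\gamma_n\le a+m(\varepsilon)$. Where $h_\varepsilon$
takes one of the extreme values $0$ and $1$, both $U(h_\varepsilon)$ and
$\nabla h_\varepsilon$ vanish. They therefore vanish outside
$T^{-1}(A^\varepsilon\setminus A)$, a set of Gaussian measure $m(\varepsilon)$.
Proposition~\ref{bob} now yields
\[
U\left(\int h_\varepsilon\,d\gamma_n\right)
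\le\left(1+\frac L\varepsilon\right)m(\varepsilon)
=(\varepsilon+L)\,\frac{m(\varepsilon)}{\varepsilon}.
\]
Taking the lower limit as $\varepsilon\downarrow0$ gives $U(a)\le L\,\mu^+[A]$.
\end{proof}

\begin{remark}\label{compare}
Let $Q_t$ denote the Ornstein--Uhlenbeck semigroup. The earlier arguments of this
kind run as follows.

(1) In \cite{BL,Le,IV} one follows $\{U(Q_th)^2+|\nabla Q_th|^2\}^{1/2}$ along the
flow. This requires the evolution equation of $|\nabla Q_th|^2$ and the positivity
of a quadratic form involving the Hessian of $Q_th$. It yields the stronger
functional inequality of \cite{B97}, which Theorem~\ref{isop} does not need. In
our proof $v$ solves the heat equation itself, so no Hessian terms arise.

(2) One can instead start from the Bakry--Ledoux bound
$|\nabla Q_th|\le(e^{2t}-1)^{-1/2}U(Q_th)$. One then differentiates
$\int U(Q_th)\,d\gamma_n$, integrates by parts, applies this bound together with
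$|\nabla Q_th|\le e^{-t}Q_t|\nabla h|$, and integrates over $t\in(0,\infty)$. This
gives Proposition~\ref{bob}. The sharp constant comes from the first bound, which
needs a proof of its own. In our notation it reads
$\sqrt t\,|\nabla u|\le U(u)$. We need it only at a point where $D>0$, and there
it is automatic, since $\sqrt t\,|\nabla u|\le\sqrt t\,v<U(u)$.

(3) In \cite{Bo03,BH} the maximum principle is applied to a combination of several
functions $G^{-1}(H_th_i)$ on a product of copies of $\R^n$, with a suitably
chosen degenerate elliptic operator. This proves the stronger Ehrhard inequality,
from which isoperimetry follows by a further limit. We work on one copy of $\R^n$
with the usual Laplacian.
\end{remark}

\section{Lipschitz condition and an example}
The constant $L_n$ is determined in dimension one. This is
\cite[Lemma~4.1]{Ta}, for which we include a direct argument.

\begin{lemma}\label{lip}
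Let $\rho$ satisfy {\rm(C)} and put $s(r):=\rho(r)r$. Then {\rm(C$_n$)} holds if
and only if $\lim_{r\downarrow0}s(r)=0$ and $L:=\sup_{r>0}s'(r)<\infty$. In that
case $L_n=L$.
\end{lemma}

\begin{proof}
Restricting $s_n^\rho$ to a ray shows that both conditions are necessary and that
$L_n\ge L$. Conversely, with $s(0):=0$, they make $s$ an $L$-Lipschitz function on
$[0,\infty)$, and in particular $s(r)\le Lr$. For $r,q\ge0$ and unit vectors
$\theta,\omega$ we then have
\begin{align*}
|s(r)\theta-s(q)\omega|^2&=\{s(r)-s(q)\}^2+s(r)s(q)|\theta-\omega|^2\\
&\le L^2\{(r-q)^2+rq|\theta-\omega|^2\}=L^2|r\theta-q\omega|^2 .\qedhere
\end{align*}
\end{proof}

\begin{example}
Let $n=2$ and $\rho(r):=(1-e^{-r^2/2})/r$. Then $s'(r)=re^{-r^2/2}$, so (C) holds,
and Lemma~\ref{lip} gives (C$_2$) with $L_2=e^{-1/2}$. The density $f_2^\rho(x)$
equals $1/(2\pi|x|)$ for $0<|x|<1$ and vanishes elsewhere. Thus
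$\nu_2^\rho=\mu_2^f$ for $f(r):=r^{-1}\mathbf 1_{(0,1)}(r)$, and
Theorem~\ref{isop} gives
\[
I[\mu_2^f](a)\ge\sqrt e\,I[\gamma_1](a)\qquad(0\le a\le1).
\]
Here $f$ is not integrable on $(0,1)$. So $\mu_1^f$ is not defined, and
\cite[Theorem~1.2]{Ta} does not apply.
\end{example}

\end{document}
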